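# Sharp sample-size thresholds for one-gradient Langevin schemes in ridge-separable models: A third-moment barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pedrotti and Whalley proved that the Unadjusted Langevin Algorithm samples a ridge-separable posterior at dimension-free cost, in subspace robust Wasserstein distance, once the sample size satisfies $N\gtrsim d^2$. We determine how far this threshold can be lowered by linear multistep discretizations that use one gradient per step, with any finite memory and any finitely correlated Gaussian noise. There are only two cases. If the scheme is biased on Gaussian targets, then $d^2$ is sharp. If it is exact on Gaussian targets, as the Leimkuhler–Matthews and BAOAB schemes are, then the threshold is $d^{5/4}$ under the same assumptions, and $d^{6/5}$ for losses with bounded fourth derivative. The matching lower bounds hold for Gaussian data and for every scheme in the class. They rest on an algebraic obstruction: a scheme with correct third moments near every Gaussian would make the logarithm a rational function.

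## 1 Introduction

Posterior distributions in regression typically have the form $\pi\propto e^{-V}$ on $\mathbb R^d$, with a *ridge-separable* potential
$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^Nu_i(\langle a_i,x\rangle).\tag{1}$$
Here $\lambda>0$ is the prior precision, the $a_i$ are covariates, and the losses $u_i$ carry the labels. We write $\alpha,\beta$ for the best constants in $\alpha I\preceq\nabla^2V\preceq\beta I$, and $\kappa=\beta/\alpha$.

An unadjusted discretization of Langevin dynamics with step-size $h$ converges to a law $\hat\pi$ that in general differs from $\pi$. Following [CPW26], we measure the difference in the subspace robust Wasserstein metric of [PC19],
$$\mathrm{SRW}^2(\pi,\hat\pi)=\inf_{X\sim\pi,\ \hat X\sim\hat\pi}\big\|\mathbb E(X-\hat X)(X-\hat X)^\top\big\|_{\rm op}.$$
This metric controls all low-dimensional marginals, and it lies between the distance $|m-\hat m|$ of the two means and $W_2(\pi,\hat\pi)$. The number of iterations is governed by $1/(h\beta)$. We therefore call a regime *dimension-free* if a fixed accuracy in $\sqrt\alpha\,\mathrm{SRW}$ is reached with $h\beta$ independent of $N$ and $d$.

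**Known guarantees and the remaining gap.** For sub-Gaussian data and strongly convex losses with bounded second and third derivatives, [CPW26, Theorem 3] shows that the Unadjusted Langevin Algorithm (ULA) is dimension-free when $N\gtrsim d^2$. The lower bound in [CPW26, Theorem 4] concerns ULA at $N=d$, for data whose sub-Gaussian constant grows with $d$. This leaves the range $d\ll N\ll d^2$ open.

The upper bound is proved by treating $\pi$ as nearly Gaussian, and $N\gg d^2$ is also necessary for the Laplace approximation [Kat23]. One may thus ask whether $d^2$ is a property of the posterior or of the discretization.

**One-gradient schemes.** We answer this question for the following class of algorithms.

**Definition 1.1.** A *one-gradient scheme* is a triple of real polynomials $\rho(z)=\sum_j\rho_jz^j$, $\sigma(z)$, $\tau(z)$ such that
$$\rho(1)=0,\qquad-\rho'(1)=\sigma(1)=1,\qquad\tau(1)^2=2,$$
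and $\rho$ has no other zero in the closed unit disc. With step-size $h$ and i.i.d. vectors $\xi_k\sim\mathcal N(0,I)$, it iterates
$$\sum_j\rho_jX_{k-j}=-h\sum_j\sigma_j\nabla V(X_{k-j})+\sqrt h\sum_j\tau_j\xi_{k-j}.\tag{2}$$
It is *Gaussian-exact* if $\hat\pi=\pi$ for $V(x)=|x|^2/2$ and all small $h$.

The conditions express consistency and strong stability. Implicit schemes, for which $\sigma_0\ne0$, are allowed. For example, take $\rho=(1-z)(1-az)/(1-a)$ and $\sigma=z$, where $a\in[0,1)$ is the fraction of momentum kept at each step.

- The choice $\tau=\sqrt2$ gives ULA for $a=0$, and the positions of the kinetic splitting OBABO for $a>0$.
- The choice $\tau=(1+z)/\sqrt2$ gives the positions of BAOAB for $a>0$. For $a=0$ it gives the Leimkuhler–Matthews scheme (LM),
$$X_k=X_{k-1}-h\nabla V(X_{k-1})+\sqrt{h/2}\,(\xi_k+\xi_{k-1}).$$
These two schemes are Gaussian-exact [LM13a, LM13b].

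### 1.1 Our contributions

We find the threshold of every one-gradient scheme. For $\gamma\in[0,1]$, put
$$N_\gamma=d^{\frac{5+\gamma}{4+\gamma}},\qquad\text{so that}\qquad N_0=d^{5/4},\quad N_1=d^{6/5}.$$

**Theorem 1 (Informal).** *Consider potentials (1) with $N\gg d$, i.i.d. sub-Gaussian data, and smooth strongly convex losses whose third derivatives are bounded and $\gamma$-Hölder. In the worst case over these models, a one-gradient scheme is dimension-free if and only if*

1. *$N\gtrsim N_\gamma$, when the scheme is Gaussian-exact;*
2. *$N\gtrsim d^2$, when it is not.*

*Below the threshold, the worst-case bias at fixed $h\beta$ has exact order $(N_\gamma/N)^{2+\gamma/2}$ in the first case and $d/\sqrt N$ in the second.*

The case $\gamma=0$ is the setting of [CPW26]. Averaging two consecutive noise vectors in ULA thus lowers their threshold from $d^2$ to $d^{5/4}$. No choice of momentum, memory, order or noise correlation in (2) lowers it further, and neither does linear post-processing of the output. The precise statements are Theorems 4 and 5.

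The closest result on LM and BAOAB is [CCNW26], which bounds the bias of coordinate marginals with only logarithmic dependence on $d$. It assumes sparse interactions or a diagonally dominant Hessian, neither of which is implied by our assumptions. In $W_2$, sharp polynomial rates in $d$ are known for ULA [PW26] and for deterministic midpoint methods [CCLZ26]. Lower bounds for families of momentum schemes appear in [BR26, Sha26], where they concern the dependence on $\kappa$.

Our lower bound is a statement about the class (2). It does not cover multi-stage methods, Metropolis corrections or time-varying coefficients. Some restriction on the algorithm is to be expected, since general algorithms sample well-conditioned targets in total variation with $d^{o(1)}$ gradient queries [OAI26].

**Overview of proof techniques.** Each predictor $\langle a_i,X\rangle$ has standard deviation of order $s=\sqrt{d/N}$. Both $\pi$ and $\hat\pi$ satisfy $\mathbb E\nabla V=0$. Consequently, errors of size $\epsilon$ in the numbers $\mathbb Eu_i'(\langle a_i,X\rangle)$ move the mean by up to $\sqrt N\epsilon$ posterior standard deviations. A wrong variance gives $\epsilon\asymp s^2$, and hence the threshold $d^2$.

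For a Gaussian-exact scheme, we show that both laws also satisfy $\mathrm{Cov}(X)\approx(\mathbb E\nabla^2V)^{-1}$ in Frobenius norm. The leading error then comes from the third moments of the predictors, which gives $\epsilon\asymp s^{5+\gamma}$. Finally, a residue computation shows that no scheme gets these third moments right.

The two moment equations are the optimality conditions of Gaussian variational inference. Katsevich and Rigollet [KR24] observed that they determine the mean unusually accurately, in the regime $N\gtrsim d^2$. Our normal approximation of the predictors is the second-order Poincaré argument of Chatterjee [Cha09], in the formalism of [NP12]. Stein kernels are also applied to discretization bias in [CCLZ26]. The link between multistep methods and rational approximation of the logarithm goes back to Dahlquist [Dah56].

**Paper organization.** Section 2 proves the third-moment barrier and reduces the bias to one-dimensional quantities. Section 3 derives the upper and lower bounds. The appendices contain the Gaussian calculus, the bounds on the random design and one remaining proof.

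## 2 Stationary bias of one-gradient schemes

### 2.1 A third-moment barrier

Put $p_\eta=\rho+\eta\sigma$. Let $(0,\eta_*)$ be the largest interval of this form on which $p_\eta$ has no zero in the closed unit disc. For $\eta$ in this stability interval and $j\ge0$, define
$$\frac{\sigma(z)}{p_\eta(z)}=\sum_jr_\eta(j)z^j,\qquad\frac{\tau(z)}{p_\eta(z)}=\sum_jg_\eta(j)z^j,\qquad c_\eta(j)=\sum_{l\ge0}g_\eta(l)g_\eta(l+j).$$
Thus $\eta r_\eta$ and $\eta c_\eta$ are the response function and the autocovariance of the scheme with step-size $\eta$ on a standard Gaussian. Set
$$v(\eta)=\eta c_\eta(0),\qquad\Theta(\eta_1,\eta_2,\eta_3)=\eta_1\eta_2\eta_3\sum_{j\ge0}\big(r_{\eta_1}c_{\eta_2}c_{\eta_3}+c_{\eta_1}r_{\eta_2}c_{\eta_3}+c_{\eta_1}c_{\eta_2}r_{\eta_3}\big)(j).$$
The sequences decay geometrically, uniformly for complex $\eta$ near any point of $(0,\eta_*)$. Hence $v$ and $\Theta$ are real-analytic.

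The function $v$ is the ratio of the computed variance to the true one, so Gaussian-exactness means $v\equiv1$. Proposition 2.1 below identifies $\Theta$ as the corresponding ratio for third moments near a Gaussian.

For LM we have $\eta_*=2$, $r_\eta(0)=0$, and, for $j\ge1$, $r_\eta(j)=(1-\eta)^{j-1}$ and $\eta c_\eta(j)=(1-\eta/2)(1-\eta)^{j-1}$. This gives
$$v\equiv1,\qquad\Theta-1=-\frac{\eta_1\eta_2\eta_3}{4\big(1-(1-\eta_1)(1-\eta_2)(1-\eta_3)\big)}.\tag{3}$$
The next theorem shows that some such defect is unavoidable.

**Theorem 2 (Third-moment barrier).** *Every one-gradient scheme has $\Theta\not\equiv1$. More precisely, there is an integer $q\ge1$ with the following property. For every interval $\mathcal I=[1,1+\epsilon]$ with $\epsilon>0$ and every $\eta_0<\eta_*/(1+\epsilon)$, there is $c>0$ such that*
$$\max_{\lambda_1,\lambda_2,\lambda_3\in\mathcal I}|\Theta(\eta\lambda_1,\eta\lambda_2,\eta\lambda_3)-1|\ge c\eta^q\qquad(0<\eta\le\eta_0).$$
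*If the scheme is not Gaussian-exact, then also $\max_{\lambda_1\in\mathcal I}|v(\eta\lambda_1)-1|\ge c\eta^q$.*

The proof isolates the slow mode of the recursion by means of the following lemma, proved in Appendix C.

**Lemma 2.1.** *We have $\eta_*>0$. There are $\varrho>1$, a complex disc $\mathcal U$ around $0$, and holomorphic functions*
$$z(\eta)=1+\eta+O(\eta^2),\qquad\mathsf r(\eta)=\eta+O(\eta^2),\qquad\mathsf c(\eta)=1+O(\eta)$$
*on $\mathcal U$, real on the real axis and with $|z(\eta)|\ge\varrho^{-1/3}$, such that for positive $\eta\in\mathcal U$*
$$\eta r_\eta(j)=\mathsf r(\eta)z(\eta)^{-j}+O(|\eta|\varrho^{-j}),\qquad\eta c_\eta(j)=\mathsf c(\eta)z(\eta)^{-j}+O(|\eta|\varrho^{-j}).$$
*The remainders extend holomorphically to $\mathcal U$ with the same bounds, and $\mathsf r(\eta)/\mathsf c(\eta)=\psi(z(\eta))$ for a rational function $\psi$. Moreover, for each $\eta_0<\eta_*$,*
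$$\eta\|r_\eta\|_{\ell^1}\le1+C\eta,\qquad|v(\eta)-1|\le C\eta\qquad(0<\eta\le\eta_0).\tag{4}$$

*Proof of Theorem 2.* Insert the expansions of Lemma 2.1 into $\Theta$, and write $z_k=z(\eta_k)$. Every product that contains a remainder is $O(\varrho^{-j/3})$ uniformly on $\mathcal U^3$. Summing the remaining geometric series gives
$$\Theta=\mathsf c(\eta_1)\mathsf c(\eta_2)\mathsf c(\eta_3)\,\frac{\psi(z_1)+\psi(z_2)+\psi(z_3)}{1-(z_1z_2z_3)^{-1}}+\text{a function holomorphic on }\mathcal U^3.$$
Therefore $\Phi=\big(1-(z_1z_2z_3)^{-1}\big)(\Theta-1)$ extends holomorphically to $\mathcal U^3$.

Suppose that $\Phi\equiv0$, and restrict to the surface $z_1z_2z_3=1$. Since $z(\cdot)$ is locally invertible and $\mathsf c(0)=1$, we obtain
$$\psi(z)+\psi(w)+\psi\big(1/(zw)\big)=0$$
for all $z,w$ near $1$. Applying $z\partial_z-w\partial_w$ yields $z\psi'(z)=w\psi'(w)$. As $\psi'(1)=1$, this says that $\psi'(z)=1/z$. The derivative of a rational function has no residues, so this is impossible.

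The Taylor series of $\Phi$ therefore begins with a nonzero homogeneous polynomial, of some degree $q$. This polynomial cannot vanish on all of $\mathcal I^3$. For small positive arguments we have $|\Theta-1|\ge|\Phi|$, which proves the claim for small $\eta$.

By analyticity, $\Theta-1$ does not vanish identically on any cube $\eta\mathcal I^3$. Its maximum modulus on that cube is continuous in $\eta$, so compactness handles the remaining values $\eta\le\eta_0$.

Lemma 2.1 with $j=0$ shows that $v$ is holomorphic near $0$. The same argument thus applies to $v-1$ when $v\not\equiv1$, and we take the larger of the two exponents. ∎

### 2.2 Reduction to one-dimensional marginals

We now fix the design and use units in which the Hessian is of order one. Note that (2) keeps its form if $X$ is multiplied by $t$, the $a_i$ are divided by $t$, $\lambda$ is divided by $t^2$, and $h$ is multiplied by $t^2$.

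**Assumption 2.1.** Let $N\ge d$ and $s=\sqrt{d/N}$. The potential has the form (1) with vectors $b_i$ in place of $a_i$, and $B$ is the matrix with rows $b_i$. For some constants $C_0\ge1$ and $\eta_0<\eta_*$, the following hold.

1. The losses are $C^3$, with $|u_i'''|\le\delta\le C_0$.
2. The design satisfies
$$\|B\|_{\rm op}\le C_0,\quad\max_i|b_i|\le C_0s,\quad\|B\|_{2\to3}^3\le C_0(s^3+N^{-1/2}),\quad\sum_{i\ne i'}\langle b_i,b_{i'}\rangle^4\le C_0s^4.\tag{5}$$
3. The step-size is $\eta\le\eta_0$, and $\|\nabla^2V-I\|_{\rm op}\le\Lambda$ everywhere, where $\Lambda\eta\|r_\eta\|_{\ell^1}\le1-1/C_0$.

Since $\eta\sum_jr_\eta(j)=1$, we have $C_0^{-1}I\preceq\nabla^2V\preceq2I$. In this subsection and in Appendix A, constants depend only on the scheme, $C_0$ and $\eta_0$. In particular, they do not depend on $\delta$ or $\eta$. Put
$$M=\sup_x\|\nabla^3V(x)\|_{\rm op},\qquad\mathcal E=\sqrt Ns^5+s^2.$$
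Hölder's inequality gives $M\le\delta\|B\|_{2\to3}^3$, and hence
$$\sqrt Ns^2M\le C\delta\mathcal E.\tag{6}$$

Let $X\sim\pi$ have mean $m$ and covariance $S$, and put $A=\mathbb E\nabla^2V(X)$. Let $T_i=\langle b_i,X-m\rangle$, and let $Z_i$ be a centered Gaussian with the variance of $T_i$. Hats denote the same objects for $\hat\pi$. With $f_i(t)=u_i'(\langle b_i,m\rangle+t)$, define $e,\nu\in\mathbb R^N$ by
$$e_i=\mathbb Ef_i(\hat T_i)-\mathbb Ef_i(T_i),\qquad\nu_i=\mathbb E[f_i(\hat T_i)-f_i(\hat Z_i)]-\mathbb E[f_i(T_i)-f_i(Z_i)].$$
The vector $\nu$ is the part of $e$ caused by the non-Gaussianity of the predictors.

**Theorem 3 (Reduction of the bias).** *Under Assumption 2.1, every one-gradient scheme satisfies*
$$c|B^\top e|\le|m-\hat m|\le C|B^\top e|,\tag{7}$$
$$\mathrm{SRW}(\pi,\hat\pi)\le C\Big(s+|m-\hat m|+\sup_{|t-1|\le\Lambda}|v(\eta t)-1|\Big).\tag{8}$$
*If the scheme is Gaussian-exact and $s$ is below a small constant, then*
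$$c|B^\top\nu|-C\delta^3s\mathcal E\le|m-\hat m|\le C|B^\top\nu|+C\delta^3s\mathcal E.\tag{9}$$

The proof uses the following description of the two laws, established in Appendix A.

**Proposition 2.1.** *Under Assumption 2.1, the iterates of (2) converge in law to a limit $\hat\pi$. Fix $b\in\mathbb R^d$, put $\hat T=\langle b,\hat X-\hat m\rangle$, and let $\hat Z\sim\mathcal N(0,\mathbb E\hat T^2)$.*

*(i) We have $\mathbb E\nabla V(\hat X)=0$ and $\|\hat T\|_{L^6}\le C|b|$.*

*(ii) With $\hat S_0=\hat A^{-1}v(\eta\hat A)$,*
$$\|\hat S-\hat S_0\|_{\rm F}\le C\delta^2\mathcal E,\qquad\mathrm{SRW}\big(\hat\pi,\mathcal N(\hat m,\hat S_0)\big)\le Cs.$$

*(iii) We have $\|\hat T\|_{L^2}\,W_1(\hat T,\hat Z)\le CM|b|^2$. If $f\in C^2$ and $|f''(t)-f''(0)|\le K_f|t|^p$ for some $p\in[0,2]$, then*
$$|\mathbb Ef(\hat T)-\mathbb Ef(\hat Z)|\le CK_fM|b|^{2+p}.$$

*(iv) Let $H=\sum_j\lambda_jP_j$, where the $P_j$ are orthogonal projections summing to $I$. If $\|H-I\|_{\rm op}\le\Lambda$ and $\|\nabla^2V-H\|_{\rm op}\le\epsilon$ everywhere, then*
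$$\mathbb E\hat T^2=\langle b,H^{-1}v(\eta H)b\rangle+O(\epsilon|b|^2),$$
$$\mathbb E\hat T^3=-\sum_{j,k,l}\frac{\Theta(\eta\lambda_j,\eta\lambda_k,\eta\lambda_l)}{\lambda_j\lambda_k\lambda_l}\,\mathbb E\nabla^3V(\hat X)[P_jb,P_kb,P_lb]+O(\epsilon M|b|^3).$$

*Statements (i)–(iv) also hold for $\pi$, with $v$ and $\Theta$ replaced by $1$.*

*Proof of Theorem 3.* The map $\Psi(x)=\mathbb E\nabla V(x+\hat X-\hat m)$ has a symmetric Jacobian between $C_0^{-1}I$ and $2I$. By (i), $\Psi(\hat m)=0$ and
$$\Psi(m)=\Psi(m)-\mathbb E\nabla V(X)=B^\top e.$$
This proves (7).

Next, write $\hat A-A=\sum_iw_ib_ib_i^\top$ with $w_i=\mathbb Eu_i''(\langle b_i,\hat X\rangle)-\mathbb Eu_i''(\langle b_i,X\rangle)$. Since $u_i''$ is $\delta$-Lipschitz,
$$|w_i|\le\delta\big(|\langle b_i,m-\hat m\rangle|+W_1(T_i,\hat T_i)\big).\tag{10}$$
By (i), $W_1(T_i,\hat T_i)\le Cs$. Hence
$$\|\hat A-A\|_{\rm op}\le C\max_i|w_i|\le Cs(1+|m-\hat m|).$$
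Couple $\mathcal N(m,A^{-1})$ and $\mathcal N(\hat m,\hat S_0)$ through one standard Gaussian vector. Their SRW distance is at most $|m-\hat m|+\|A^{-1/2}-\hat S_0^{1/2}\|_{\rm op}$, and
$$\|A^{-1/2}-\hat S_0^{1/2}\|_{\rm op}\le C\|\hat A-A\|_{\rm op}+C\|v(\eta\hat A)-I\|_{\rm op}.$$
Now (ii) and the triangle inequality give (8).

Suppose finally that $v\equiv1$. We use two consequences of (5). For a $d\times d$ matrix $Y$,
$$\Big(\sum_i|Yb_i|^2\Big)^{1/2}\le C\|Y\|_{\rm F},\qquad\Big(\sum_i\langle b_i,Yb_i\rangle^2\Big)^{1/2}\le Cs\|Y\|_{\rm F}.\tag{11}$$
By duality, the second bound gives $\|\hat A-A\|_{\rm F}\le Cs|w|$.

For small $s$, the SRW bound in (ii) shows that $T_i$ and $\hat T_i$ have standard deviation at least $|b_i|/2$. Passing through $Z_i$ and $\hat Z_i$ and using (iii), we get
$$W_1(T_i,\hat T_i)\le CMs+C|(\hat S-S)b_i|.$$
Together with (6), (10) and (11), this yields
$$\|\hat A-A\|_{\rm F}\le C\delta^2\mathcal E+C\delta s\big(|m-\hat m|+\|\hat S-S\|_{\rm F}\big).$$
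On the other hand, (ii) gives $\|\hat S-S\|_{\rm F}\le C\delta^2\mathcal E+C\|\hat A-A\|_{\rm F}$. For small $s$ we conclude that
$$\|\hat S-S\|_{\rm F}\le C\delta^2\mathcal E+C\delta s|m-\hat m|.$$

Since $|f_i''|\le\delta$, we have
$$|e_i-\nu_i|=|\mathbb Ef_i(\hat Z_i)-\mathbb Ef_i(Z_i)|\le\tfrac\delta2|\langle b_i,(\hat S-S)b_i\rangle|.$$
By (11), $|B^\top(e-\nu)|\le C\delta^3s\mathcal E+Cs^2|m-\hat m|$. Inserting this in (7) and absorbing the last term proves (9). ∎

## 3 Main results for ridge-separable models

We return to the potential (1), with random data.

**Assumption 3.1.** Fix $\gamma\in[0,1]$.

1. The losses $u_i\in C^3(\mathbb R)$ satisfy
$$0<\bar\alpha\le u_i''\le\bar\beta,\qquad|u_i'''|\le\bar M,\qquad|u_i'''(t)-u_i'''(t')|\le2\bar M|t-t'|^\gamma.$$
They may depend on the data, for example through labels.
2. The $a_i$ are i.i.d. and centered, with covariance $\Sigma\succ0$ of condition number $\kappa_\Sigma$. Moreover, $\|\langle a_i,\theta\rangle\|_{\psi_2}\le K\langle\theta,\Sigma\theta\rangle^{1/2}$ for all $\theta$.

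For $\gamma=0$ the Hölder condition is automatic. We then recover the hypotheses of [CPW26, Theorem 3], whose proof is also uniform over the losses. The following lemma, proved in Appendix B, connects this setting with Section 2.

**Lemma 3.1.** *Let $N\ge d$ and $b_i=a_i/\sqrt{N\|\Sigma\|_{\rm op}}$, and fix an orthogonal projection $P$. With probability at least $1-CNe^{-\sqrt d}$, the bounds (5) hold, and*
$$\Big\|\frac1N\sum_i\Sigma^{-1/2}a_ia_i^\top\Sigma^{-1/2}-I\Big\|_{\rm op}\le C_0s,\qquad\max_i\sum_{i'\ne i}|\langle b_{i'},Pb_i\rangle|^3\le\frac{C_0s^3}{\sqrt N}.\tag{12}$$
*Here $C_0$ depends only on $K$.*

### 3.1 Above the threshold: upper bounds

**Theorem 4.** *Fix a one-gradient scheme and suppose that Assumption 3.1 holds. There are $c,C>0$, depending only on the scheme and on $K,\kappa_\Sigma,\bar\alpha,\bar\beta,\bar M$, such that the following holds for $N\ge Cd$ with probability at least $1-CNe^{-\sqrt d}$. We have $\kappa\le C$ and, for all $h\le c/\beta$,*
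$$\sqrt\alpha\,\mathrm{SRW}(\pi,\hat\pi)\le C\Big(h\beta+\frac d{\sqrt N}\Big).\tag{13}$$
*If the scheme is Gaussian-exact, then*
$$\sqrt\alpha\,\mathrm{SRW}(\pi,\hat\pi)\le C\bigg(\sqrt{\frac dN}+\Big(\frac{N_\gamma}N\Big)^{2+\gamma/2}\bigg).\tag{14}$$
*For LM one can take $c=1$.*

**Remark 3.1.** Run LM from a point $x_0$ with $h=1/\beta$. Two runs driven by the same noise contract by a factor $1-1/\kappa$ at each step. If $0<\varepsilon<1$ and $N\ge C\varepsilon^{-2}N_\gamma$, it follows that $\sqrt\alpha\,\mathrm{SRW}(\mathrm{law}(X_k),\pi)\le\varepsilon$ as soon as
$$k\ge\kappa\log\big(2\sqrt\alpha\,W_2(\delta_{x_0},\hat\pi)/\varepsilon\big).$$

*Proof of Theorem 4.* Work on the event of Lemma 3.1. For $N\ge Cd$, (12) gives $\frac N2\Sigma\preceq\sum_ia_ia_i^\top\preceq2N\Sigma$. Hence $\kappa\le4\kappa_\Sigma\bar\beta/\bar\alpha$ and $\beta\ge\bar\alpha N\|\Sigma\|_{\rm op}/2$.

Rescale by $t=\sqrt\beta$, so that $b_i=a_i/\sqrt\beta$, $\eta=h\beta$ and $\Lambda=1-1/\kappa$. The bounds (5) persist, with a larger constant. By (4), Assumption 2.1 holds with $\delta=\bar M$ whenever $\eta\le c$. For LM it holds for all $\eta\le1$, because then $\eta\|r_\eta\|_{\ell^1}=1$.

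The variables $T_i,\hat T_i$ are centered with variance $O(s^2)$, and $|f_i''|\le\bar M$. Thus $|e_i|\le Cs^2$, and (7) gives $|m-\hat m|\le C\sqrt Ns^2=Cd/\sqrt N$. Now (8) and (4) give (13).

For a Gaussian-exact scheme, Proposition 2.1(iii) with $p=\gamma$ gives $|\nu_i|\le CMs^{2+\gamma}$. By (6) and (9),
$$|m-\hat m|\le Cs^\gamma\mathcal E=C\big(\sqrt Ns^{5+\gamma}+s^{2+\gamma}\big).$$
Since $\sqrt Ns^{5+\gamma}=(N_\gamma/N)^{2+\gamma/2}$, the bound (14) follows from (8). ∎

### 3.2 Below the threshold: lower bounds

**Theorem 5.** *Fix a one-gradient scheme, $\eta_0<\eta_*$ and $\gamma\in[0,1]$, and let $q$ be as in Theorem 2. There are $c,C>0$, depending only on the scheme and $\eta_0$, such that the following holds whenever*
$$h=\eta d/N,\qquad0<\eta\le\eta_0,\qquad N\ge C\eta^{-2q}d.$$
*There is a model satisfying Assumption 3.1, with Gaussian data and*
$$\lambda=1,\qquad\tfrac1dI\preceq\Sigma\preceq\tfrac2dI,\qquad\bar\alpha=\tfrac12,\qquad\bar\beta=2,\qquad\bar M=1,$$
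*for which, with probability at least $1-CNe^{-\sqrt d}$, we have $\frac N{2d}\le\alpha\le\beta\le\frac{2N}d$, the limit $\hat\pi$ exists, and*
$$\sqrt\alpha\,\mathrm{SRW}(\pi,\hat\pi)\ge\sqrt\alpha\,|m-\hat m|\ge\begin{cases}c\,\eta^{4q}\,(N_\gamma/N)^{2+\gamma/2}&\text{if the scheme is Gaussian-exact and }N\le d^{4/3},\\[2pt]c\,\eta^{2q}\,d/\sqrt N&\text{if it is not Gaussian-exact.}\end{cases}$$

**Remark 3.2.** At fixed $\eta\asymp h\beta$, these bounds match Theorem 4 below the respective thresholds, which proves Theorem 1. They also exclude guarantees that are dimension-free up to logarithms. For example, if $d^{1+\epsilon}\le N\le d^{-\epsilon}N_\gamma$, a Gaussian-exact scheme has bounded worst-case bias only if $\eta\le Cd^{-\epsilon/(2q)}$. We do not claim that the powers of $\eta$ are optimal.

The hard model may depend on the scheme and on $N,d,\eta$. For LM, (3) allows $q=2$ and isotropic data. For $\gamma=1$, the loss can be chosen analytic and independent of $N$ and $d$, so further smoothness does not improve on $d^{6/5}$.

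**Remark 3.3.** At stationarity, the gradients and the noise have mean zero. Take any affine combination of iterates, and add any linear combination of computed gradients and noise vectors. The result still has mean $\hat m$. Theorem 5 therefore applies to all such post-processed outputs, including ergodic averages.

*Proof of Theorem 5.* We may assume that $d$ is large, since otherwise the probability bound is vacuous. By (4), we can fix $\Lambda\in(0,\frac12]$ such that $\eta_0(1+\Lambda)<\eta_*$ and $\Lambda\eta\|r_\eta\|_{\ell^1}\le\frac12$ for all $\eta\le\eta_0$. Put $\mathcal I=[1,1+\Lambda/2]$.

*Step 1: the covariance.* If the scheme is not Gaussian-exact, set $n=1$. Theorem 2 provides $\lambda_1\in\mathcal I$ such that $\mathfrak D=v(\eta\lambda_1)-1$ satisfies $|\mathfrak D|\ge c\eta^q$.

If it is Gaussian-exact, take $\lambda_1,\lambda_2,\lambda_3\in\mathcal I$ from Theorem 2, and put $t_{jkl}=\Theta(\eta\lambda_j,\eta\lambda_k,\eta\lambda_l)-1$. This array is symmetric, so inclusion–exclusion gives
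$$6\,t_{123}=\sum_{\emptyset\ne J\subset\{1,2,3\}}(-1)^{3-|J|}\sum_{j,k,l\in J}t_{jkl}.$$
Since $\sum_J|J|^3=54$, the average of $t_{jkl}$ over some $J^3$ has modulus at least $|t_{123}|/9$. After relabeling $J=\{1,\dots,n\}$, we have
$$\mathfrak D=\frac1{n^3}\sum_{j,k,l\le n}t_{jkl},\qquad|\mathfrak D|\ge c\eta^q.$$

In both cases, split the coordinates into $n$ blocks of size $d/n+O(1)$, with projections $P_j$. Put $H=\sum_{j\le n}\lambda_jP_j$, and draw $a_i\sim\mathcal N(0,H/d)$.

*Step 2: the losses.* Let $\delta=c_1\eta^q$, for a small constant $c_1$ chosen last. The hypothesis on $N$ ensures that $s\le\delta$. For $\ell\in[s/\delta,1]$, define $u$ by $u(0)=u'(0)=0$ and
$$u''(t)=1+\frac\delta2\Big(\sin t+\ell^{1+\gamma}\big(1-\cos(t/\ell)\big)\Big).$$
Let the label $y_i$ be the sign of the first coordinate of $a_i$, and set $u_i(t)=u(y_it)$. Then
$$\begin{gathered}u_i'''(0)=\tfrac\delta2y_i,\qquad u_i^{(4)}(0)=\tfrac\delta2\ell^{\gamma-1},\\ |u_i'''|\le\delta,\qquad|u_i^{(4)}|\le\delta\ell^{\gamma-1},\qquad|u_i^{(5)}|\le\delta\ell^{\gamma-2}.\end{gathered}\tag{15}$$
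Moreover $|u_i''-1|\le\frac32\delta$, and $u_i'''$ is $\gamma$-Hölder with constant $2\delta$. Thus Assumption 3.1 holds with the stated constants.

*Step 3: the good event.* Rescale by $t=1/s$. Then $b_i=sa_i\sim\mathcal N(0,H/N)$, the prior precision is $s^2$, and the step-size is $\eta$. Apply Lemma 3.1 to each $P_j$. Its normalization differs from the present one by a factor at most $\sqrt2$.

By Gaussian concentration, with the stated probability we also have
$$|P_jb_i|^2=\frac{\lambda_js^2}n\big(1+O(d^{-1/4})\big)\ \text{ for all }i,j,\qquad\sum_iy_ib_{i1}=\sum_i|b_{i1}|\ge\frac{\sqrt N}2.\tag{16}$$
On this event, $\|\nabla^2V-H\|_{\rm op}\le C\delta\le\Lambda/2$. This gives the bounds on $\alpha,\beta$ and verifies Assumption 2.1. It also allows $\epsilon=C\delta$ in Proposition 2.1(iv).

The map $x\mapsto\mathbb E\nabla V(x+X-m)$ is strongly monotone and vanishes at $m$. Its value at $0$ is $\sum_ib_i\mathbb Eu_i'(T_i)$, and $|\mathbb Eu_i'(T_i)|\le Cs^2$ because $u_i'(0)=0$. Hence $|m|\le C\sqrt Ns^2$. The same argument bounds $|\hat m|$.

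Write $\mathcal O(x)$ for a family indexed by $i\le N$ whose root mean square is at most $Cx$. We have shown that $\langle b_i,m\rangle$ and $\langle b_i,\hat m\rangle$ are $\mathcal O(s^2)$. Since $s/\ell\le\delta$, it follows from (15) that
$$u_i'''(\langle b_i,m\rangle),\quad\mathbb Eu_i'''(\langle b_i,X\rangle),\quad\mathbb Eu_i'''(\langle b_i,\hat X\rangle)\quad\text{are all}\quad\tfrac\delta2\big(y_i+\mathcal O(\delta)\big),\tag{17}$$
and that
$$u_i^{(4)}(\langle b_i,m\rangle)=\tfrac\delta2\ell^{\gamma-1}\big(1+\mathcal O(\delta)\big).\tag{18}$$

*Step 4: schemes that are not Gaussian-exact.* Taylor's formula, Proposition 2.1(i) and (iv), and (17) give
$$\begin{aligned}e_i&=\tfrac12u_i'''(\langle b_i,m\rangle)\big(\mathbb E\hat T_i^2-\mathbb ET_i^2\big)+O(\delta s^3/\ell)\\&=\frac\delta4\Big(\mathfrak D\,y_i\frac{|b_i|^2}{\lambda_1}+s^2\mathcal O(\delta)\Big).\end{aligned}$$
Consider the first coordinate of $B^\top e$. By (7) and (16),
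$$|m-\hat m|\ge\delta\sqrt Ns^2\big(c|\mathfrak D|-C\delta\big).$$
The constants here do not depend on $c_1$. For small $c_1$, this proves the second bound of the theorem.

*Step 5: Gaussian-exact schemes.* The condition $N\le d^{4/3}$ implies $N^{-1/2}\le s^4$ and $d^{-1/4}\le s$. In particular, $M\le C\delta s^3$ and $\mathcal E\le2\sqrt Ns^5$.

Apply Proposition 2.1(iii), with $p=2$, to $f_i(t)-\frac16f_i'''(0)t^3$. This gives
$$\nu_i=\tfrac16u_i^{(4)}(\langle b_i,m\rangle)\big(\mathbb E\hat T_i^3-\mathbb ET_i^3\big)+O(\delta^2\ell^{\gamma-2}s^7).\tag{19}$$
Applying it to $t^3$, with $p=1$, shows that both third moments are $O(\delta s^6)$ uniformly in $i$.

To compute these moments, expand
$$\mathbb E\nabla^3V(X)[P_jb_i,P_kb_i,P_lb_i]=\sum_{i'}\mathbb Eu_{i'}'''(\langle b_{i'},X\rangle)\,\langle b_{i'},P_jb_i\rangle\langle b_{i'},P_kb_i\rangle\langle b_{i'},P_lb_i\rangle.$$
By Hölder's inequality and (12), the terms with $i'\ne i$ contribute $O(\delta s^3/\sqrt N)=O(\delta s^7)$. By (16) and (17), the whole sum therefore equals
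$$\frac{\delta s^6}2\,\frac{\lambda_j\lambda_k\lambda_l}{n^3}\big(y_i+\mathcal O(\delta)\big).$$
The same holds for $\hat X$. The values of $\Theta$ involved are bounded, by (4) and $|c_\eta(j)|\le c_\eta(0)$. Proposition 2.1(iv) now gives
$$\mathbb E\hat T_i^3-\mathbb ET_i^3=-\frac{\delta s^6}2\big(\mathfrak D\,y_i+\mathcal O(\delta)\big).$$

Combine this with (18), (19) and the uniform bound on the third moments. We obtain
$$\nu_i=-\frac1{24}\,\delta^2\ell^{\gamma-1}s^6\big(\mathfrak D\,y_i+\mathcal O(\delta)\big).$$
By (16), $|B^\top y|\ge\sqrt N/2$. The error term in (9) is at most $C\delta^3\sqrt Ns^6$, and $\ell^{\gamma-1}\ge1$. Consequently,
$$|m-\hat m|\ge\delta^2\ell^{\gamma-1}\sqrt Ns^6\big(c|\mathfrak D|-C\delta\big).$$
Choose $c_1$ so small that the last factor is at least $\delta$. Take $\ell=s/\delta$ if $\gamma<1$, and $\ell=1$ if $\gamma=1$. Then
$$|m-\hat m|\ge\delta^{4-\gamma}\sqrt Ns^{5+\gamma}\ge\delta^4(N_\gamma/N)^{2+\gamma/2},$$
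which is the first bound of the theorem. ∎

## A Gaussian calculus for the stationary solution

This appendix proves Proposition 2.1. Until the last step all objects refer to the scheme, and we omit the hats.

**The stationary solution.** Put $R=\eta r_\eta$, $G=\sqrt\eta\,g_\eta*\xi$ and $F(x)=\nabla V(x)-x$, where $*$ denotes convolution in time. For two-sided sequences bounded in $L^2$, the recursion (2) is equivalent to
$$X=G-R*F(X).\tag{20}$$
Since $\Lambda\|R\|_{\ell^1}\le1-1/C_0$, the right-hand side is a contraction for the norm $\sup_k\|X_k\|_{L^2}$. There is thus a unique solution, and it is stationary. We let $\hat\pi$ be the law of $X_0$.

A run with other initial values and the same noise differs from $X$ by a sequence $y$ such that $|y|$ is at most $\Lambda|R|*|y|$ plus a geometrically decaying term. Summing over time shows that $y$ is summable. The run therefore converges in law to $\hat\pi$.

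**A linear estimate.** Let $\omega=\sum_{n\ge1}\Lambda^{n-1}|R|^{*n}$, so that $\|\omega\|_{\ell^1}\le C$. For matrices with $\|H_k-I\|_{\rm op}\le\Lambda$ and bounded sequences $y,f$, iteration shows that
$$y=-R*\big((H-I)y+f\big)\quad\Longrightarrow\quad|y|\le\omega*|f|.\tag{21}$$
Suppose that $H_k=H$ is constant and symmetric. Then $y=-R^H*f$, where
$$R^H=\sum_{n\ge1}(I-H)^{n-1}R^{*n}=\eta r_{\eta H},\qquad\|R^H(j)\|_{\rm op}\le\omega(j).$$
Here we used the identity $p_{\eta t}=p_\eta\cdot\big(1+(t-1)\sum_jR(j)z^j\big)$, which also shows that $\eta(1+\Lambda)<\eta_*$.

**Derivatives and proof of (i).** Let $D$ be the Malliavin derivative with respect to $\xi$, with directions in $\ell^2(\mathbb Z;\mathbb R^d)$. The first two derivatives of the Picard iterates of (20) are uniformly bounded in Hilbert–Schmidt norm. Hence $X_k$ is twice differentiable, and (20) may be differentiated.

The operators $J_k=DX_k$ solve $J=DG-R*((\nabla^2V(X)-I)J)$, where $\|DG_k\|_{\rm op}^2=v(\eta)\le C$. The sequence $y=D^2X[\phi,\phi']$ solves the equation in (21) with
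$$H_k=\nabla^2V(X_k),\qquad f_k=\nabla^3V(X_k)[J_k\phi,J_k\phi'].\tag{22}$$
Therefore, almost surely,
$$\|J_k\|_{\rm op}\le C,\qquad\|D^2X_k\|_{\rm op}\le CM.\tag{23}$$
It follows that $\hat\pi$ satisfies a Poincaré inequality with constant $C$. Gaussian concentration gives $\|T\|_{L^6}\le C|b|$. Taking expectations in (2) gives $\mathbb E\nabla V(X_0)=0$, which proves (i).

**Comparison with a linear process.** For a constant symmetric $H$ with $\|H-I\|_{\rm op}\le\Lambda$, let $X^H$ be the stationary solution for the potential $\frac12\langle x,Hx\rangle$, driven by the same noise. It is a centered Gaussian process. The operators $L_k=DX_k^H$ are deterministic and bounded by $C$, and $L_{-j}L_0^\top=\eta c_{\eta H}(j)$. In particular, $\mathrm{Cov}(X_0^H)=H^{-1}v(\eta H)$.

Put $\Delta=J-L$ and $Q_k=\nabla^2V(X_k)-H$. Subtracting the equations for $J$ and $L$ gives
$$\Delta=-R*\big((H-I)\Delta+QJ\big)=-R*\big((\nabla^2V(X)-I)\Delta+QL\big).$$
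These two forms yield, respectively,
$$\Delta=-R^H*(QJ),\qquad|\Delta\phi|\le\omega*|QL\phi|\quad\text{for every }\phi.\tag{24}$$

**Proof of (ii).** Take $H=A$, so that $\mathbb EQ_k=0$, and put $\Omega=\mathbb EQ_0^2$. By the Poincaré inequality,
$$\langle\theta,\Omega\theta\rangle\le C\,\mathbb E\|\nabla^3V(X_0)[\theta]\|_{\rm F}^2=C\big\langle\theta,\mathbb E[B^\top\mathsf W\mathsf K\mathsf WB]\theta\big\rangle,$$
where $\mathsf W=\mathrm{diag}\big(u_i'''(\langle b_i,X_0\rangle)\big)$ and $\mathsf K_{ii'}=\langle b_i,b_{i'}\rangle^2$.

By (5), the diagonal part of $\mathsf K$ has operator norm $O(s^4)$, and the off-diagonal part has Frobenius norm $O(s^2)$. The diagonal part contributes a $d\times d$ matrix, so its contribution has Frobenius norm $O(\delta^2\sqrt d\,s^4)$. Since $\sqrt d\,s^4=\sqrt Ns^5$, we get
$$\|\Omega\|_{\rm op}\le C\delta^2s^2,\qquad\|\Omega\|_{\rm F}\le C\delta^2\mathcal E.\tag{25}$$

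Let $Y=X_0-m-X_0^A$. The Gaussian Poincaré inequality, (23), the first part of (24) and Cauchy–Schwarz give
$$\mathrm{Cov}(Y)\preceq\mathbb E\Delta_0\Delta_0^\top\preceq C\sum_{j:\,\omega(j)>0}\omega(j)^{-1}R^A(j)\,\Omega\,R^A(j).$$
Thus $\|\mathrm{Cov}(Y)\|\le C\|\Omega\|$ in both the operator and the Frobenius norm. The operator bound proves the SRW estimate.

It remains to bound the cross-covariance of $Y$ and $X_0^A$. Gaussian integration by parts, (24) and $\mathbb EQ_{-j}=0$ give
$$\mathbb E\big[Y(X_0^A)^\top\big]=\mathbb E[\Delta_0]L_0^\top=-\sum_jR^A(j)\,\mathbb E[Q_{-j}\Xi_j],\qquad\Xi_j=\Delta_{-j}L_0^\top.$$
The second part of (24) and Cauchy–Schwarz imply
$$\mathbb E\,\Xi_j^\top\Xi_j\preceq C\sum_l\omega(l)\,(L_{-j-l}L_0^\top)^\top\,\Omega\,(L_{-j-l}L_0^\top).$$
Hence $\|\mathbb E\,\Xi_j^\top\Xi_j\|_{\rm F}\le C\|\Omega\|_{\rm F}$. If $(Q',\Xi')$ is an independent copy of $(Q,\Xi)=(Q_{-j},\Xi_j)$, then
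$$\|\mathbb EQ\Xi\|_{\rm F}^2=\mathbb E\langle QQ',\Xi\,\Xi'^\top\rangle_{\rm F}\le\|\Omega\|_{\rm F}\,\|\mathbb E\,\Xi^\top\Xi\|_{\rm F}\le C\|\Omega\|_{\rm F}^2.$$
The cross-covariance therefore has Frobenius norm at most $C\|\Omega\|_{\rm F}$. Expanding $S=\mathrm{Cov}(X_0^A+Y)$ and using (25) proves (ii).

**Proof of (iii).** Let $\xi'$ be an independent copy of $\xi$, and set
$$U=\int_0^1\mathbb E'\,DT\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,dt,\qquad\Gamma=\langle DT,U\rangle.$$
The Gaussian covariance identity [NP12, Section 2.9] states that $\mathbb E[T\Phi]=\mathbb E\langle D\Phi,U\rangle$ for every functional $\Phi$ with $\Phi,D\Phi\in L^2$. In particular, $\mathbb E[Tf(T)]=\mathbb E[\Gamma f'(T)]$ and $\mathbb E\Gamma=\mathbb ET^2$.

By (23), $|DT|,|U|\le C|b|$ and $\|D^2T\|_{\rm op},\|DU\|_{\rm op}\le CM|b|$. Thus $|D\Gamma|\le CM|b|^2$, and the Gaussian Poincaré inequality gives
$$\|\Gamma-\mathbb E\Gamma\|_{L^2}\le CM|b|^2.$$
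The first claim now follows from Stein's bound $W_1(T,Z)\le\mathbb E|\Gamma-\mathbb E\Gamma|/\|T\|_{L^2}$ [NP12, Theorem 5.1.3].

For the second claim, take $Z$ independent of $\xi$ and put $T_t=\sqrt t\,T+\sqrt{1-t}\,Z$. Differentiating $\mathbb Ef(T_t)$ gives
$$\mathbb Ef(T)-\mathbb Ef(Z)=\frac12\int_0^1\mathbb E\big[(\Gamma-\mathbb E\Gamma)\big(f''(T_t)-f''(0)\big)\big]\,dt.$$
Cauchy–Schwarz and (i) complete the proof.

**Proof of (iv).** Now $\|Q_k\|_{\rm op}\le\epsilon$, so (24) gives $\|\Delta_k\|_{\rm op}\le C\epsilon$. Hence $DT$ and $U$ are both within $C\epsilon|b|$ of the deterministic vector $\phi=L_0^\top b$. This proves the formula for $\mathbb ET^2=\mathbb E\Gamma$.

Apply the covariance identity twice, and note that $\mathbb E\,DU=\frac12\mathbb E\,D^2T$. We obtain
$$\mathbb ET^3=2\,\mathbb E[T\Gamma]=2\,\mathbb E\big(D^2T[U,U]+DU[DT,U]\big)=3\,\mathbb E\,D^2T[\phi,\phi]+O(\epsilon M|b|^3).$$
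By (22), the sequence $y=D^2X[\phi,\phi]$ satisfies $y=-R^H*(f+Qy)$, and $|Q_ky_k|\le C\epsilon M|b|^2$. Also $J_{-j}\phi=\eta c_{\eta H}(j)b+O(\epsilon|b|)$. By stationarity,
$$\mathbb E\,D^2T[\phi,\phi]=-\eta^3\sum_j\mathbb E\nabla^3V(X_0)\big[r_{\eta H}(j)b,\ c_{\eta H}(j)b,\ c_{\eta H}(j)b\big]+O(\epsilon M|b|^3).$$
Decomposing $b$ along the projections and using the symmetry of $\nabla^3V$ gives (iv).

**The statements for $\pi$.** Since $\Lambda\le1-1/C_0$, Assumption 2.1 holds for LM with every step-size $\eta\le1$. Thus (i)–(iv) hold for LM uniformly in $\eta$. We fix $V$ and let $\eta\to0$.

For LM, the variables $\tilde X_k=X_k+\sqrt{\eta/2}\,\xi_k$ satisfy
$$\tilde X_k=\tilde X_{k-1}-\eta\nabla V(X_{k-1})+\sqrt{2\eta}\,\xi_k.$$
This is ULA with a gradient error of size $O(\sqrt{\eta d})$ in $L^2$. By contraction, the stationary laws of LM and ULA are $O(\sqrt{\eta d})$ apart in $W_2$. The latter law tends to $\pi$ in $W_2$ [PW26], and hence so does the former.

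The uniform $L^6$ bound and the boundedness and continuity of $\nabla^2V$ and $\nabla^3V$ allow us to pass to the limit in each statement. By (3), $v\equiv1$ and $\Theta(\eta\lambda_j,\eta\lambda_k,\eta\lambda_l)\to1$. ∎

## B Bounds on the random design

*Proof of Lemma 3.1.* The first bound in (12) is the sub-Gaussian covariance estimate [Ver18, Theorem 4.6.1], and it holds with probability at least $1-2e^{-d}$. It implies the bound on $\|B\|_{\rm op}$. By [CPW26, Lemma C.2], with the same probability,
$$\|B\|_{2\to3}\le CK\big(\sqrt d+N^{1/3}\big)/\sqrt N.$$
This gives the third bound in (5).

For the remaining bounds we use Talagrand's comparison inequality [Ver18, Section 8.6], applied to the unit ball of the dual of $\ell^p$. Let $p\in\{2,4\}$, and let $Y\in\mathbb R^n$ be centered with $\|\langle Y,y\rangle\|_{\psi_2}\le K'|y|$ for all $y$. Then
$$|Y|_p\le CK'(n^{1/p}+t)\quad\text{with probability at least }1-2e^{-t^2}.$$
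Take $t=d^{1/4}$. With $p=2$ and $Y=b_i$, we get $|b_i|\le CKs$.

Conditionally on $b_i$, the variables $\langle b_{i'},Pb_i\rangle$ with $i'\ne i$ are independent and centered, with sub-Gaussian norm at most $K|b_i|/\sqrt N$. The case $p=4$ therefore gives
$$\sum_{i'\ne i}\langle b_{i'},Pb_i\rangle^4\le C(K)\,s^4/N.$$
Hölder's inequality yields the second bound in (12). Replacing $P$ by $I$ and summing over $i$ yields the last bound in (5). A union bound over $i$ finishes the proof. ∎

## C Remaining proof

*Proof of Lemma 2.1.* Choose $\varrho>1$ such that $1$ is the only zero of $\rho$ in $|z|\le\varrho$. By Rouché's theorem, for complex $\eta$ near $0$ the polynomial $p_\eta$ has exactly one zero $z(\eta)$ there, and it is bounded away from $0$ on $|z|=\varrho$. This zero is simple, holomorphic in $\eta$, and real for real $\eta$. The normalization of $\rho$ and $\sigma$ gives $z(\eta)=1+\eta+O(\eta^2)$, so $\eta_*>0$. We shrink $\mathcal U$ so that $|z(\eta)|\ge\varrho^{-1/3}$.

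Write $z=z(\eta)$ and $k=-1/(zp_\eta'(z))=1+O(\eta)$. Cauchy's formula on the circle of radius $\varrho$ gives
$$r_\eta(j)=k\sigma(z)z^{-j}+\tilde r_\eta(j),\qquad g_\eta(j)=k\tau(z)z^{-j}+\tilde g_\eta(j),$$
where the remainders are holomorphic and $O(\varrho^{-j})$ on $\mathcal U$. For small $\eta>0$, it follows that
$$c_\eta(j)=k\tau(z)\frac{\tau(1/z)}{p_\eta(1/z)}\,z^{-j}+\sum_lg_\eta(l)\,\tilde g_\eta(l+j).$$
The last sum is holomorphic and $O(\varrho^{-j})$ on $\mathcal U$, because $|g_\eta(l)|\le C\varrho^{l/3}$.

Since $p_\eta(1/z)=2\eta+O(\eta^2)$ and $\tau(1)^2=2$, the functions
$$\mathsf r(\eta)=\eta k\sigma(z),\qquad\mathsf c(\eta)=\frac{\eta k\,\tau(z)\tau(1/z)}{p_\eta(1/z)}$$
are holomorphic near $0$ and have the stated expansions. Using $\eta\sigma(z)=-\rho(z)$, we find that their ratio is
$$\psi(z)=\frac{\sigma(z)\rho(1/z)-\rho(z)\sigma(1/z)}{\tau(z)\tau(1/z)},$$
which is rational.

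Finally, for small $\eta>0$,
$$\eta\|r_\eta\|_{\ell^1}\le\frac{\mathsf r(\eta)}{1-1/z(\eta)}+O(\eta)=1+O(\eta),\qquad v(\eta)=\mathsf c(\eta)+O(\eta)=1+O(\eta).$$
Both quantities are bounded on compact subsets of $(0,\eta_*)$, which gives (4). ∎
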